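# Identifiability of instantaneous and lagged dependency graphs in Wasserstein auto-regressive models on a bounded interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein multivariate auto-regressive model of Jiang and Bigot uses a directed graph to describe how a change in one series of distributions spreads to the others. It omits effects that act within one sampling period. For vector time series, the direction of such effects cannot in general be determined from the data, Gaussian noise being the classical obstruction. We prove that the Wasserstein model has no such obstruction. We consider distributions on a compact interval with continuous, strictly increasing distribution functions, and we add an acyclic graph of instantaneous effects to the stable model. If the noise maps are independent and not deterministic, then the law of two consecutive observations determines the instantaneous graph, the lagged graph, their weights and the noise laws. No noise law in this class is exceptional, and no smoothness, density or faithfulness condition is needed. The proof rests on a characterization theorem: two random increasing homeomorphisms of an interval cannot be regressed on each other with positive weights and independent, non-deterministic residuals. It also follows that the process is not time reversible unless its observations are independent over time. For a fixed number of fully observed series, we give an estimator that almost surely recovers both graphs for all large sample sizes.

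## 1 Introduction

A distributional time series records a probability distribution at each date, for instance the age distribution of a population in each year. One way to model such data is to map the distributions into a Hilbert space (Petersen and Müller, 2016) and use linear methods there. Another is to work with the geometry of optimal transport. The second approach has produced auto-regressive (AR) models for a single series (Chen, Lin and Müller, 2023; Zhang, Kokoszka and Petersen, 2022; Zhu and Müller, 2023; Ghodrati and Panaretos, 2024).

Jiang and Bigot (2022) introduced a model for $N$ such series. After a centering step, each distribution is a Wasserstein barycenter of the previous observations and of the uniform law, pushed forward by a random increasing map. The barycentric weights define a directed graph, whose purpose is to show which series drive which others.

Such a graph only contains effects that take a full sampling period to act. With yearly demographic records or hourly traffic records, much of the transmission may occur within a period. For real-valued data, the standard remedy is the structural vector AR (VAR) model (Sims, 1980).

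**Definition 1.1.** A centered process $x_t\in\mathbb R^N$ follows a recursive structural VAR model of order 1 if
$$x_t=Bx_t+Ax_{t-1}+e_t,\tag{1.1}$$
where the graph of $B$ is acyclic and the variables $e_{i,t}$ are independent.

Regression on the past only reveals $(I-B)^{-1}A$. This matrix confuses direct and indirect effects, and it says nothing about $B$ when $A=0$. Moreover, with Gaussian noise every ordering of the variables can be made to fit the data exactly.

Identifiability results for (1.1) and its relatives therefore restrict the model. Shimizu et al. (2006) and Hyvärinen et al. (2010) assume non-Gaussian noise and rely on the Darmois–Skitovich theorem. Peters and Bühlmann (2014) assume equal variances. Nonlinear models with smooth densities are identifiable outside certain exceptional families (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). In a Hilbert space, Gaussian processes remain an exception (Yang et al., 2024), so a linearizing transformation of the distributions does not remove the problem.

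Recent work on distributional data estimates Granger networks from transformed densities (Matsuda and Haddad, 2026). It also identifies regression parameters when the response and the predictors are designated in advance (Chen, Li, Bai and Lin, 2026). We know of no result that determines the direction of an instantaneous effect in a transport model.

### 1.1 Main contributions

We add acyclic instantaneous effects to the stable model of Jiang and Bigot, and we allow each series its own unknown noise law. Throughout, the distributions have continuous, strictly increasing distribution functions on $[0,1]$, and the noise maps are independent and not deterministic.

Our main result is that *every* model in this class is identifiable (Theorem 4.3). The noise may take finitely many values or be infinite-dimensional, and its paths may be smooth or singular. In the same class, the direction of time is identifiable as soon as one lagged coefficient is nonzero (Theorem 4.4). For fixed $N$, both graphs are consistently recovered by solving $N(N+1)/2$ least squares problems on a simplex (Theorem 5.1).

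These results follow from Theorem 3.1, which takes the place of the Darmois–Skitovich theorem and has no Gaussian case. Characteristic functions are of no use here, because the noise acts by composition while the predictors are combined by averaging. Our proof instead constructs a martingale indexed by the quantile level.

Two ideas are borrowed from Peters et al. (2014): reducing to two variables by conditioning, and removing the sinks of the graph one at a time by examining residuals. See also Peters, Janzing and Schölkopf (2013) for time series.

### 1.2 Organization of the paper

Section 2 fixes the notation. Section 3 treats two distributions. Section 4 defines the structural model and states the identifiability results, and Section 5 deals with estimation. Section 6 contains examples that explain the hypotheses. All proofs are in the appendices.

## 2 Background on the Wasserstein space

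Let $\mathcal H$ be the set of increasing homeomorphisms of $[0,1]$, with the uniform distance. Its elements are the quantile functions of the probability measures on $[0,1]$ that have full support and no atoms. The set $\mathcal H$ is a convex Borel subset of $C[0,1]$, and composition and inversion are continuous on it. The pointwise expectation of a random element of $\mathcal H$ belongs to $\mathcal H$. We call a random element *degenerate* if it is almost surely constant.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The Wasserstein distance between measures with quantile functions $Q$ and $Q'$ is $\|Q-Q'\|$. Barycenters correspond to convex combinations of quantile functions. Pushing a measure forward by $\epsilon\in\mathcal H$ changes $Q$ into $\epsilon\circ Q$.

If $Q$ is random, its Fréchet mean has quantile function $q=\mathbb EQ$. Following Jiang and Bigot, the *centered* version of $Q$ is $X=Q\circ q^{-1}$. It satisfies $\mathbb EX=id$.

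Let $R=(R_j)$ be a finite family in $\mathcal H$, and let $c$ belong to the simplex $\Delta=\{c:c_j\ge0,\ \sum_jc_j\le1\}$. We set
$$G_c(R)=id+\sum_jc_j(R_j-id)\in\mathcal H.$$

**Definition 2.1.** A random element $Y$ of $\mathcal H$ *regresses on* a random family $R$, with coefficients $c\in\Delta$, if the *residual* $Y\circ G_c(R)^{-1}$ is independent of $R$.

This is a property of the joint law of $(Y,R)$. It is preserved when a predictor with coefficient zero is removed.

## 3 Wasserstein regression between two distributions

We first ask whether two random distributions can each be a noisy transport of the other. The answer does not depend on the predictor being linear, so we allow a wider class of predictors.

**Definition 3.1.** A *link* is a continuous map $\Gamma:[0,1]^2\to[0,1]$, with $\Gamma(0,0)=0$ and $\Gamma(1,1)=1$, such that:

1. $x\mapsto\Gamma(p,x)$ is strictly increasing for every $p\in[0,1]$;
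2. either $p\mapsto\Gamma(p,x)$ is strictly increasing for every $x\in[0,1]$, or $\Gamma$ does not depend on $p$.

For $f\in\mathcal H$ we define $\Gamma[f]\in\mathcal H$ by $\Gamma[f](p)=\Gamma(p,f(p))$.

For example, $\Gamma(p,x)=af(x)+(1-a)f_0(p)$ is a link whenever $0<a\le1$ and $f,f_0\in\mathcal H$. The choice $f=f_0=id$ gives the geodesic predictor of Zhu and Müller (2023) with a positive coefficient. The choice $a=1$ gives the predictor of Ghodrati and Panaretos (2022). The general form is the one-predictor case of Chen, Li, Bai and Lin (2026).

**Theorem 3.1.** *Let $\Gamma,\Lambda$ be links, and let $X,Y,\epsilon,\eta$ be random elements of $\mathcal H$ such that*
$$Y=\epsilon\circ\Gamma[X],\qquad X=\eta\circ\Lambda[Y].\tag{3.1}$$
*If $\epsilon$ is independent of $X$ and $\eta$ is independent of $Y$, then $\epsilon$ and $\eta$ are degenerate.*

The theorem assumes nothing else about the noise, not even that its mean is the identity.

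The main case of the proof has three steps. We first show that a nondegenerate solution of (3.1) would force the noise to move interior points arbitrarily close to both ends of the interval. This allows us to condition on $X(p)$ being nearly zero, which in the limit changes the law of $Y$ on $[0,p]$ by a density $U(p)$. Finally, $U$ is a predictable martingale of finite variation, so it is constant. This is incompatible with the boundary condition $Y(1)=1$.

Conditioning on further variables gives the form used below.

**Corollary 3.2.** *Let $W$ be a finite family of random elements of $\mathcal H$. Suppose that $Y$ regresses on $(X,W)$, with coefficient $a$ on $X$ and residual $\epsilon$. Suppose also that $X$ regresses on $(Y,W)$, with coefficient $b$ on $Y$ and residual $\eta$. If $b>0$, then $\epsilon$ is degenerate. If $a>0$, then $\eta$ is degenerate.*

In particular, if each member of a finite family regresses on all the others with a nondegenerate residual, then the members are independent. The Gaussian conditional autoregressions of Besag (1974) thus have no counterpart for this notion of regression.

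## 4 Wasserstein structural AR models

Let $Q_{i,t}\in\mathcal H$ be the quantile function of series $i\in\{1,\dots,N\}$ at time $t\in\mathbb Z$. We write $X_t=(X_{i,t})_{i\le N}$.

**Definition 4.1.** The series follow a *Wasserstein structural AR model* if $Q_{i,t}=X_{i,t}\circ q_i$ for fixed $q_i\in\mathcal H$, and
$$X_{i,t}=\epsilon_{i,t}\circ G_{i,t},\qquad G_{i,t}=id+\sum_{j=1}^NB_{ij}(X_{j,t}-id)+\sum_{j=1}^NA_{ij}(X_{j,t-1}-id).\tag{4.1}$$

**Assumption 1.** The matrices $A$ and $B$ have nonnegative entries. The matrix $A+B$ has row sums at most $1$ and spectral radius less than $1$. The graph with an edge $j\to i$ whenever $B_{ij}>0$ has no directed cycle and no loop.

**Assumption 2.** The maps $\epsilon_{i,t}$ are independent random elements of $\mathcal H$. The law $\nu_i$ of $\epsilon_{i,t}$ does not depend on $t$, is nondegenerate, and has mean $id$.

When $B=0$ and the $\nu_i$ are equal, (4.1) is the equation of Jiang and Bigot. Their contraction condition implies our spectral condition, and we do not use their Lipschitz condition on the noise. On the other hand, they allow distributions with atoms, which we exclude. The graph of $A$ may contain cycles and loops.

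### 4.1 Existence, uniqueness and stationarity

The *parents* of $(i,t)$ are the pairs $(j,t)$ with $B_{ij}>0$ and the pairs $(j,t-1)$ with $A_{ij}>0$. Ancestors are defined by iterating this relation.

**Proposition 4.1.** *Under Assumptions 1 and 2, the system (4.1) almost surely has a unique solution with values in $\mathcal H$. Each $X_{i,t}$ is a measurable function of the noise maps at $(i,t)$ and at its ancestors. The process $(X_t)$ is strictly stationary and ergodic, and $\mathbb EX_{i,t}=id$.*

Hence $q_i=\mathbb EQ_{i,t}$, and $X_{i,t}$ is the centered version of $Q_{i,t}$.

### 4.2 Identifiability

A set $S\subset\{1,\dots,N\}$ is *ancestral* if $i\in S$ and $B_{ij}>0$ imply $j\in S$. An index $i\in S$ is a *sink of $S$* if $B_{ki}=0$ for all $k\in S$. Every nonempty ancestral set has a sink, and removing a sink leaves an ancestral set. For $i\in S$ we put
$$R^{i,S}_t=\big((X_{j,t})_{j\in S\setminus\{i\}},\,X_{t-1}\big).$$

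The next result shows that sinks can be recognized from the law of the data.

**Proposition 4.2.** *Let Assumptions 1 and 2 hold, let $S$ be ancestral, and let $i\in S$. The quadratic function $c\mapsto\mathbb E\|X_{i,t}-G_c(R^{i,S}_t)\|^2$ is strictly convex. Denote by $c^{i,S}$ its minimizer over $\Delta$.*

1. *If $i$ is a sink of $S$, then $c^{i,S}=\big((B_{ij})_{j\in S\setminus\{i\}},(A_{ij})_{j\le N}\big)$. Moreover, $X_{i,t}$ regresses on $R_t^{i,S}$ with these coefficients and with residual $\epsilon_{i,t}$.*
2. *If $i$ is not a sink of $S$, then there is no $c\in\Delta$ with which $X_{i,t}$ regresses on $R_t^{i,S}$.*

We can now state the main theorem.

**Theorem 4.3.** *Consider two Wasserstein structural AR models that satisfy Assumptions 1 and 2. If they give the same law to $(Q_{i,0},Q_{i,1})_{i\le N}$, then they have the same matrices $A$ and $B$, the same noise laws $\nu_1,\dots,\nu_N$, and the same means $q_1,\dots,q_N$.*

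The conclusion holds at every parameter value allowed by the assumptions, and no ordering of the series is given in advance. The case $A=0$ is included. It shows that a directed acyclic graph between random distributions is determined by independent replications, without any temporal information.

### 4.3 The direction of time

A stationary Gaussian AR process on the real line looks the same when it is run backwards. This property essentially characterizes the Gaussian case among linear processes (Weiss, 1975). Model (4.1) has no such case.

**Theorem 4.4.** *Let $(X_t)$ solve (4.1) under Assumptions 1 and 2, with $A\neq0$. Then no model satisfying these assumptions has a solution $(X'_t)$ for which $(X'_0,X'_1)$ has the law of $(X_1,X_0)$.*

Thus the process is time reversible if and only if $A=0$, in which case the vectors $X_t$ are independent.

## 5 Estimation of the regression coefficients

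We observe the functions $Q_{i,t}$ for $i\le N$ and $t=0,\dots,T$. As in Jiang and Bigot (2022), we center them with the empirical Fréchet means:
$$\widehat X_{i,t}=Q_{i,t}\circ\Big(\frac1T\sum_{s=1}^TQ_{i,s}\Big)^{-1}.$$
Let $\widehat R^{i,S}_t$ be the corresponding version of $R^{i,S}_t$.

We measure dependence by distance covariance. Let $(e,R)$ be a bounded random element of a product of two separable Hilbert spaces, and let $(e',R')$ and $(e'',R'')$ be independent copies. The distance covariance of its law is
$$\mathbb E\big[\|e-e'\|\,\|R-R'\|\big]+\mathbb E\|e-e'\|\;\mathbb E\|R-R'\|-2\,\mathbb E\big[\|e-e'\|\,\|R-R''\|\big].\tag{5.1}$$
Lyons (2013) proved that this quantity is nonnegative, and that it vanishes if and only if $e$ and $R$ are independent.

The estimator starts from $S=\{1,\dots,N\}$ and repeats the following steps until $S$ is empty.

1. For each $i\in S$, compute
$$\widehat c^{\,i,S}\in\operatorname*{arg\,min}_{c\in\Delta}\ \frac1T\sum_{t=1}^T\big\|\widehat X_{i,t}-G_c(\widehat R^{i,S}_t)\big\|^2\tag{5.2}$$
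and the residuals $\widehat e_t=\widehat X_{i,t}\circ G_{\widehat c^{\,i,S}}(\widehat R^{i,S}_t)^{-1}$.
2. Give $i$ the score (5.1) of the empirical law of $(\widehat e_t,\widehat R_t^{i,S})_{1\le t\le T}$, using $L^2$ norms.
3. Select an index $i$ of smallest score. Fill row $i$ of $(\widehat B,\widehat A)$ with $\widehat c^{\,i,S}$, completed by zeros. Remove $i$ from $S$.

**Theorem 5.1.** *Fix $N$ and a model satisfying Assumptions 1 and 2. Almost surely, for all large $T$, the procedure selects a sink at every stage, and*
$$\max_{i,j}\Big(|\widehat A_{ij}-A_{ij}|+|\widehat B_{ij}-B_{ij}|\Big)=O\Big(\sqrt{\tfrac{\log T}{T}}\Big).$$
*In particular, almost surely for all large $T$, the entries of $\widehat A$ and $\widehat B$ that exceed $T^{-1/3}$ are exactly the edges of the two graphs.*

The constant and the required sample size depend on the model. We do not claim uniformity over the noise laws.

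## 6 Examples

The first two examples show that the hypotheses on the state space cannot simply be dropped. The third shows that Theorem 3.1 does not follow from a result on real random variables applied at one quantile level.

**Unbounded support.** Replace $[0,1]$ by $\mathbb R$ and let the noise maps be Gaussian translations. Then (4.1) has solutions $X_{i,t}=id+x_{i,t}$, where $x_t$ follows the Gaussian model (1.1). Identifiability fails already for $N=2$ and $A=0$.

**Step functions.** Let $\xi$ be uniform on $[0,1]$. Let $\xi'$ equal $\xi$ with probability $a\in(0,1)$, and be an independent uniform variable otherwise. Put $X=\mathbf 1_{[\xi,1]}$ and $Y=\mathbf 1_{[\xi',1]}$. Given $X$, the variable $\xi'$ has distribution function $G=aX+(1-a)id$. Hence $Y$ has the conditional law of $\epsilon\circ G$, where $\epsilon=\mathbf 1_{[\upsilon,1]}$ and $\upsilon$ is an independent uniform variable. This noise is nondecreasing and has mean $id$. Since $(X,Y)$ is exchangeable, the same model holds in the opposite direction.

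**One quantile level is not enough.** Consider the exponential family $e^{\theta y-\psi(\theta)}dy$ on $[0,1]$. For $z\in(0,1)$ and $\kappa>0$, give $\theta$ the conjugate prior proportional to $e^{\kappa(z\theta-\psi(\theta))}$. The marginal law of one observation has mean $z$ (Diaconis and Ylvisaker, 1979). It has a positive density, depends continuously on $z$, and is strictly stochastically increasing in $z$. Its quantile at a uniform random level therefore defines a random map $z\mapsto\epsilon_\kappa(z)$ in $\mathcal H$ with mean $id$.

Take $\epsilon_1,\epsilon_2$ independent, and set $X=\epsilon_1$ and $Y=\epsilon_2\circ\frac12(X+id)$. By conjugacy, $(X(p),Y(p))$ has the law of two observations under the prior with parameters $(z,\kappa)=(p,1)$. This law is symmetric. The models $X\to Y$ and $Y\to X$ thus agree at each level $p$ taken separately, although Theorem 4.3 distinguishes them.

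## 7 Conclusion

For atomless distributions with full support on a compact interval, the Wasserstein structural AR model is identifiable for all independent, nondegenerate noise laws with mean the identity. Linear models, whether for vectors or for transformed distributions, do not have this property. Our results require an acyclic instantaneous graph and independent noise maps, so they do not cover instantaneous feedback or hidden common causes. The estimation result also requires fully observed distributions and a fixed number of series.

## Appendix A. Proofs for Section 3

### A.1 Reductions

Suppose first that neither link depends on $p$, so that $\Gamma$ and $\Lambda$ are elements of $\mathcal H$. Then $\zeta=Y\circ X^{-1}=\epsilon\circ\Gamma$ is independent of $X$, and $\zeta^{-1}=\eta\circ\Lambda$ is independent of $Y$. Taking the conditional expectation of $X^{-1}=Y^{-1}\circ\zeta$ given $\zeta$ yields
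$$\mathbb E[X^{-1}]=\mathbb E[Y^{-1}]\circ\zeta.$$
Both expectations belong to $\mathcal H$. Hence $\zeta$ is degenerate, and so are $\epsilon$ and $\eta$.

By symmetry, we may now assume that $\Gamma$ is strictly increasing in $p$.

If $Y(p)$ is almost surely equal to a constant $y$, then $\Gamma(p,X(p))=\epsilon^{-1}(y)$. The two sides are independent, so both are constant, and $X(p)$ is constant. The converse holds in the same way. Hence
$$O=\{p:\operatorname{Var}X(p)>0\}=\{p:\operatorname{Var}Y(p)>0\}.$$
This is an open subset of $(0,1)$. If it is empty, then $X$ and $Y$ are degenerate, and so are $\epsilon=Y\circ\Gamma[X]^{-1}$ and $\eta$. We suppose that $O$ is not empty and derive a contradiction.

Let $(p_0,p_1)$ be a connected component of $O$. For $j=0,1$, the values $x_j=X(p_j)$ and $y_j=Y(p_j)$ are almost surely constant. Put $z_j=\Gamma(p_j,x_j)$ and $v_j=\Lambda(p_j,y_j)$. Almost surely, $\epsilon$ maps $[z_0,z_1]$ onto $[y_0,y_1]$, and $\eta$ maps $[v_0,v_1]$ onto $[x_0,x_1]$. Restrict all the maps to these intervals, and rescale the five intervals affinely to $[0,1]$. The hypotheses of the theorem are preserved.

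Until the end of Section A.4, we therefore assume that
$$\Gamma\text{ is strictly increasing in }p,\qquad\text{and}\qquad O=(0,1).\tag{A.1}$$

### A.2 The range of the noise

**Lemma A.1.** *Let $p,x,y\in(0,1)$ satisfy $\mathbb P(X(p)<x)>0$ and $\mathbb P(Y(p)>y)>0$. The following are equivalent:*

- (a) $\mathbb P\big(\epsilon(\Gamma(p,x))>y\big)>0$;
- (b) $\mathbb P\big(\eta(\Lambda(p,y))<x\big)>0$;
- (c) $\mathbb P\big(Y^{-1}(y)<X^{-1}(x)\big)>0$.

*Proof.* Put $\tau=X^{-1}(x)$ and $\sigma=Y^{-1}(y)$. The hypotheses say that $\mathbb P(\tau>p)>0$ and $\mathbb P(\sigma<p)>0$. Define
$$\phi(s)=\mathbb P\big(\epsilon(\Gamma(s,x))>y\big),\qquad\psi(s)=\mathbb P\big(\eta(\Lambda(s,y))<x\big).$$
The function $\phi$ is nondecreasing and $\psi$ is nonincreasing. The event $\{\sigma<\tau\}$ equals both $\{Y(\tau)>y\}$ and $\{X(\sigma)<x\}$. By (3.1) and independence,
$$\mathbb P(\sigma<\tau\mid X)=\phi(\tau),\qquad\mathbb P(\sigma<\tau\mid Y)=\psi(\sigma).\tag{A.2}$$
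Thus $\mathbb P(\sigma<\tau)$ is at least $\phi(p)\mathbb P(\tau>p)$, and at least $\psi(p)\mathbb P(\sigma<p)$. So each of (a) and (b) implies (c).

On the event $\{\sigma<s<\tau\}$ we have $X(s)<x$ and $Y(s)>y$. By monotonicity,
$$\mathbb P(\sigma<s<\tau)\le\min\{\phi(s),\psi(s)\}.\tag{A.3}$$

Suppose that $\phi(p)=0$. Applying (A.3) to all rational $s<p$ gives $\mathbb P(\sigma<\tau,\ \sigma<p)=0$. By (A.2), $\mathbb E[\psi(\sigma);\sigma<p]=0$. Since $\mathbb P(\sigma<p)>0$, the function $\psi$ vanishes at some point below $p$, and hence on $[p,1]$. Therefore $\mathbb E\psi(\sigma)=0$, and (c) fails.

Suppose that $\psi(p)=0$. Applying (A.3) to all rational $s>p$ gives $\mathbb E[\phi(\tau);\tau>p]=0$. Then $\phi$ vanishes at some point above $p$, and hence on $[0,p]$. Therefore $\mathbb E\phi(\tau)=0$, and (c) fails. ∎

The point of the lemma is that condition (c) does not involve $p$.

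**Lemma A.2.** *For all $z,y\in(0,1)$, the events $\{\epsilon(z)>y\}$, $\{\epsilon(z)<y\}$ and $\{\eta(z)<y\}$ have positive probability.*

*Proof.* For a random map $f$, write $\ell_f(s)$ and $u_f(s)$ for the essential infimum and supremum of $f(s)$. Fix $p\in(0,1)$, $x\in(\ell_X(p),1)$ and $y\in(0,u_Y(p))$. We claim that (a) holds, and hence (b).

Suppose not. By continuity, there is a largest $x^*\in[x,1]$ such that $\epsilon(\Gamma(p,x^*))\le y$ almost surely. We have $x^*<1$, since otherwise $Y(p)\le y$ almost surely. As $\mathbb P(X^{-1}(x^*)>p)>0$, there is $p'\in(p,1)$ with $\mathbb P(X(p')<x^*)>0$.

Lemma A.1 applies to both $(p,x^*,y)$ and $(p',x^*,y)$. Condition (a) fails for the first triple, so (c) fails, so (a) fails for the second. That is, $\epsilon(\Gamma(p',x^*))\le y$ almost surely. But $\Gamma(p',x^*)>\Gamma(p,x^*)$ by (A.1), so $\Gamma(p',x^*)\ge\Gamma(p,x')$ for some $x'>x^*$. This contradicts the maximality of $x^*$ and proves the claim.

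Now take $x\in(\ell_X(p),u_X(p))$. The claim gives $u_\epsilon(\Gamma(p,x))\ge u_Y(p)$. The reverse inequality follows from
$$\mathbb P(Y(p)>y)\ge\mathbb P(X(p)>x)\,\mathbb P\big(\epsilon(\Gamma(p,x))>y\big).$$
By (A.1), the open interval $(\ell_X(p),u_X(p))$ contains $\mathbb EX(p)$. Hence $u_\epsilon$ is constant in a neighborhood of $\Gamma(p,\mathbb EX(p))$. This point ranges over $(0,1)$ as $p$ does, so $u_\epsilon$ is constant on $(0,1)$. The constant is $1$, because $\epsilon(z)\to1$ as $z\to1$.

Likewise, (b) and the inequality
$$\mathbb P(X(p)<x)\ge\mathbb P(Y(p)<y)\,\mathbb P\big(\eta(\Lambda(p,y))<x\big)$$
give $\ell_\eta(\Lambda(p,y))=\ell_X(p)$ for all $y\in(\ell_Y(p),u_Y(p))$. So $\ell_\eta$ is locally constant on $(0,1)$, and hence equal to $0$ there.

Finally, replace each map $f$ by $s\mapsto1-f(1-s)$, and each link $\Gamma$ by $(p,x)\mapsto1-\Gamma(1-p,1-x)$. This preserves (3.1), the independence hypotheses and (A.1). The conclusion $u_\epsilon=1$ for the reflected system says that $\ell_\epsilon=0$ on $(0,1)$ for the original one. ∎

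### A.3 Conditioning at the boundary

Put $g(p)=\Gamma(p,0)$ and $V=\Lambda[Y]$. Note that $g(p)>0$ for $p>0$, and that $g(1)<1$.

**Lemma A.3.** *There are nonincreasing functions $D,Z:(0,1)\to(0,\infty)$ such that the process*
$$U(p)=\frac{D(V(p))}{Z(p)},\qquad0<p<1,$$
*has the following property. For every $p\in(0,1)$ and every bounded Borel function $\Phi$ on $C[0,p]$,*
$$\mathbb E\big[U(p)\,\Phi(Y|_{[0,p]})\big]=\mathbb E\,\Phi\big((\epsilon\circ g)|_{[0,p]}\big).\tag{A.4}$$

*Proof.* For $x,v,p\in(0,1)$, put
$$\chi_x(v)=\mathbb P(\eta(v)<x),\qquad\alpha_x(p)=\mathbb P(X(p)<x).$$
These functions are nonincreasing in $v$ and in $p$ respectively, and
$$\mathbb P(X(p)<x\mid Y)=\chi_x(V(p)).\tag{A.5}$$
They are positive by Lemma A.2.

*Comparison of tails.* Let $y\in(0,1)$. By (A.5), $\alpha_x(p)\ge\mathbb P(Y(p)\le y)\,\chi_x(\Lambda(p,y))$. Since $Y(p)\ge\epsilon(g(p))$, we also have
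$$\alpha_x(p)\,\mathbb P\big(\epsilon(g(p))>y\big)\le\mathbb P\big(X(p)<x,\ Y(p)>y\big)\le\chi_x(\Lambda(p,y)).$$
Together these give
$$\mathbb P(Y(p)\le y)\ \le\ \frac{\alpha_x(p)}{\chi_x(\Lambda(p,y))}\ \le\ \frac1{\mathbb P\big(\epsilon(g(p))>y\big)}.\tag{A.6}$$
The two bounds do not depend on $x$. The upper one is finite by Lemma A.2. The lower one is positive by the same lemma, because $Y(p)\le\epsilon(\Gamma(p,1))$ and $\Gamma(p,1)<1$.

Call $v$ and $v'$ equivalent if $\chi_x(v)/\chi_x(v')$ is bounded away from $0$ and $\infty$, uniformly in $x$. By (A.6), each open interval $(\Lambda(p,0),\Lambda(p,1))$ lies in a single class. These intervals cover $(0,1)$, since they contain the points $\Lambda(p,p)$. By connectedness there is only one class.

Consequently, at each point of $(0,1)$, the monotone functions $\chi_x(\cdot)/\chi_x(\frac12)$ and $\alpha_x(\cdot)/\chi_x(\frac12)$ are bounded away from $0$ and $\infty$, uniformly in $x$. By Helly's selection theorem, they converge pointwise on $(0,1)$ along some sequence $x_k\to0$. Let $D$ and $Z$ be the limits.

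*Passage to the limit.* Fix $p$ and put $U_k=\chi_{x_k}(V(p))/\alpha_{x_k}(p)$. Then $U_k\to U(p)$ pointwise. By (A.5),
$$\mathbb E\big[U_k\,\Phi(Y|_{[0,p]})\big]=\mathbb E\big[\Phi(Y|_{[0,p]})\mid X(p)<x_k\big].\tag{A.7}$$
Conditionally on $\{X(p)<x_k\}$, the map $\epsilon$ keeps its law, and
$$\epsilon(g(s))\le Y(s)\le\epsilon(\Gamma(s,x_k))\qquad\text{for all }s\le p.$$
The difference between these two bounds depends only on $\epsilon$, and it tends to zero uniformly in $s$. So the right side of (A.7) converges to the right side of (A.4) when $\Phi$ is bounded and Lipschitz.

The sequence $(U_k)$ is uniformly integrable. Indeed, for $\delta\in(0,1)$, (A.6) gives $U_k\le1/\mathbb P(Y(p)\le\delta)$ on $\{Y(p)>\delta\}$. On the complement, (A.7) gives
$$\mathbb E[U_k;\,Y(p)\le\delta]\le\mathbb P\big(\epsilon(g(p))\le\delta\big).$$
The last probability tends to $0$ with $\delta$, because $\epsilon(g(p))>0$. Hence $U_k\to U(p)$ in $L^1$, and (A.4) holds for bounded Lipschitz $\Phi$. Such functions determine finite Borel measures on $C[0,p]$. ∎

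### A.4 End of the proof of Theorem 3.1

We use the following standard fact (Jacod and Shiryaev, 2003, Corollary I.3.16): a right-continuous martingale that is predictable and has paths of locally finite variation is almost surely constant in time.

Let $\mathcal F_p=\sigma(Y(s):s\le p)$. The process $U$ is adapted to this filtration. Applying (A.4) at two levels $p<p'$ to the same function of $Y|_{[0,p]}$ shows that $U$ is a martingale. Its mean is $1$.

Since $V$ is continuous and strictly increasing, the right limits of $U$ are
$$\widetilde U(p)=\lim_{s\downarrow p}U(s)=\frac{D(V(p)+)}{Z(p+)}.$$
For $s\le s_0<1$ we have $U(s)=\mathbb E[U(s_0)\mid\mathcal F_s]$. By backward martingale convergence, the limit above also holds in $L^1$, and $\widetilde U$ is a martingale with mean $1$ for the filtration $(\mathcal F_{p+})$.

Each path of $\widetilde U$ is a ratio of two positive, monotone, right-continuous functions. It is therefore right-continuous and has finite variation on compact subsets of $(0,1)$. Moreover, $\widetilde U(p)$ is a fixed Borel function of $(p,V(p))$, and $V$ is continuous and adapted. So $\widetilde U$ is predictable. It follows that $\widetilde U(p)=\widetilde U(\frac12)$ almost surely for all $p\in[\frac12,1)$.

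Apply (A.4) at a level $s>p$ with $\Phi(f)=f(p)$, and let $s\downarrow p$. We obtain
$$\mathbb E\,\epsilon(g(p))=\mathbb E\big[\widetilde U(\tfrac12)\,Y(p)\big],\qquad\tfrac12\le p<1.$$
As $p\to1$, the right side tends to $\mathbb E\widetilde U(\frac12)=1$. The left side tends to $\mathbb E\,\epsilon(g(1))$, which is less than $1$ because $g(1)<1$ and $\epsilon\in\mathcal H$. This contradiction proves the theorem. ∎

### A.5 Proof of Corollary 3.2

By symmetry it suffices to treat $b>0$. We work under a regular conditional law given $W=w$. For almost every $w$, the residuals keep their laws, $\epsilon$ is independent of $X$, $\eta$ is independent of $Y$, and
$$Y=\epsilon\circ(aX+g),\qquad X=\eta\circ(bY+h).$$
Here $g$ and $h$ are fixed nonnegative combinations of elements of $\mathcal H$, with total weights $1-a$ and $1-b$. Each of them is either strictly increasing or zero.

If $a>0$, then $ax+g(p)$ and $by+h(p)$ are links, and Theorem 3.1 applies.

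If $a=0$, then $Y=\epsilon\circ g$ is independent of $X$. Hence $\mathbb E[X(p)\mid Y]=(\mathbb E\eta)(bY(p)+h(p))$ is almost surely constant for each $p$. Since $\mathbb E\eta$ is strictly increasing, $Y$ is degenerate, and so is $\epsilon=Y\circ g^{-1}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

We use a monotone sandwich argument, as in Propp and Wilson (1996). Put $r_i=1-\sum_j(A_{ij}+B_{ij})\ge0$, and iterate
$$X^{(n+1)}_{i,t}=\epsilon_{i,t}\circ\Big[r_i\,id+\sum_jB_{ij}X^{(n)}_{j,t}+\sum_jA_{ij}X^{(n)}_{j,t-1}\Big].$$
This recursion preserves the pointwise order. Started from the constant function $0$, it increases to a limit $\underline X$. Started from the constant function $1$, it decreases to a limit $\overline X$. Both limits solve (4.1), by continuity of the noise, and every $\mathcal H$-valued solution lies between them.

The iterates at $(i,t)$ depend only on the noise at $(i,t)$ and at its ancestors. By acyclicity, the expression in brackets is independent of $\epsilon_{i,t}$. For the starting value $x\in\{0,1\}$, it follows that
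$$\mathbb EX_t^{(n)}(p)-p\mathbf 1=(x-p)(A+B)^n\mathbf 1\longrightarrow0.$$
So both limits have mean $id$. Almost surely, they agree at all rational points and fix $0$ and $1$.

The iterates are continuous and nondecreasing. Therefore $\overline X_{i,t}$ is right-continuous, $\underline X_{i,t}$ is left-continuous, and $\underline X_{i,t}(p)=\overline X_{i,t}(p-)$ for $p>0$.

Let $J_i\le1$ be the expected sum of the jumps of $\overline X_{i,t}$, and let $\overline G_{i,t}$ be the predictor built from $\overline X$. The jumps of $\overline X_{i,t}$ occur only at the countably many jumps of $\overline G_{i,t}$. Given $\overline G_{i,t}$, the jump $\epsilon_{i,t}(\overline G_{i,t}(p))-\epsilon_{i,t}(\overline G_{i,t}(p-))$ has mean $\overline G_{i,t}(p)-\overline G_{i,t}(p-)$. Hence $J=(A+B)J$, and so $J=0$. Thus $X=\underline X=\overline X$ is continuous.

The map $X_{i,t}$ is strictly increasing if $r_i>0$, or if the map at one of its parents is strictly increasing. Some index $j$ occurring in $(i,t)$ or in one of its ancestors has $r_j>0$. Otherwise these indices would define a stochastic principal submatrix of $A+B$, contradicting the spectral condition. Hence $X_{i,t}\in\mathcal H$.

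Finally, $X_t$ is a fixed measurable function of the i.i.d. sequence $(\epsilon_{\cdot,t},\epsilon_{\cdot,t-1},\dots)$. It is therefore stationary and ergodic. ∎

### B.2 Proof of Proposition 4.2

Relabel the series so that $B$ is strictly lower triangular. Order the variables $X_{l,s}$ first by $s$ and then by $l$. We use the following fact.

(F) *No variable $X_{l,s}$ is almost surely a measurable function of earlier variables.*

Otherwise $\epsilon_{l,s}=X_{l,s}\circ G_{l,s}^{-1}$ would be a function of variables of which it is independent, so it would be degenerate.

A nontrivial linear relation among finitely many of the functions $X_{l,s}-id$ could be solved for its latest variable. By (F), these functions are linearly independent in $L^2(\Omega\times[0,1])$. This proves strict convexity.

*Part 1.* Since $S$ is ancestral and $i$ is a sink of $S$, the pair $(i,t)$ is not an ancestor of any component of $R_t^{i,S}$. So $\epsilon_{i,t}$ is independent of $R_t^{i,S}$. This family contains all the parents of $(i,t)$, and therefore $\mathbb E[X_{i,t}\mid R_t^{i,S}]=G_{i,t}$. Both claims follow.

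*Part 2.* Suppose that $X_{i,t}$ regresses on $R_t^{i,S}$ with coefficients $c$ and residual $\eta$. Write $c_j$ for the coefficient of $X_{j,t}$. Let $k$ be the largest index in $S\setminus\{i\}$ with $B_{ki}+c_k>0$. Since $i$ is not a sink, $k$ exists and $k>i$. Put
$$W=\big((X_{j,t})_{j\in S,\ j<k,\ j\ne i},\ X_{t-1}\big).$$
By (4.1), $X_{k,t}$ regresses on $(X_{i,t},W)$, with coefficient $B_{ki}$ on $X_{i,t}$ and residual $\epsilon_{k,t}$. Since $c_j=0$ for $j>k$, the variable $X_{i,t}$ regresses on $(X_{k,t},W)$, with coefficient $c_k$ on $X_{k,t}$ and residual $\eta$.

As $\epsilon_{k,t}$ is nondegenerate, Corollary 3.2 gives $c_k=0$. Then $B_{ki}>0$, and the same corollary shows that $\eta$ is a fixed element of $\mathcal H$. The identity $\eta^{-1}\circ X_{i,t}=G_c(R_t^{i,S})$ can then be solved for the latest among $X_{i,t}$ and the predictors with nonzero coefficient. This contradicts (F). ∎

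### B.3 Proof of Theorem 4.3

The law of the observations determines $q_i=\mathbb EQ_{i,0}$, and hence the law of $(X_0,X_1)$. Let $(A,B,\nu)$ and $(A',B',\nu')$ be the remaining parameters of the two models.

Let $S$ be a nonempty set that is ancestral for both $B$ and $B'$, and let $i$ be a sink of $S$ for $B'$. By Part 1 of Proposition 4.2, applied to the second model, $X_{i,1}$ regresses on $R_1^{i,S}$. This is a property of the common law. By Part 2, applied to the first model, $i$ is also a sink of $S$ for $B$.

The minimizer $c^{i,S}$ and the law of its residual are determined by the common law. By Part 1, row $i$ of $(B,A)$ equals row $i$ of $(B',A')$, and $\nu_i=\nu'_i$. Here the entries $B_{ij}$ and $B'_{ij}$ with $j\notin S$ vanish because $S$ is ancestral.

The set $S\setminus\{i\}$ is again ancestral for both matrices. Induction from $S=\{1,\dots,N\}$ completes the proof. ∎

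### B.4 Proof of Theorem 4.4

Suppose that such a model $(A',B',\nu')$ exists. Choose total orders $\prec$ and $\prec'$ on $\{1,\dots,N\}$ such that $B_{ij}>0$ implies $j\prec i$, and $B'_{ij}>0$ implies $j\prec' i$. For all $i$ and $k$:

- $X_{i,1}$ regresses on $\big((X_{j,1})_{j\prec i},X_0\big)$, with coefficients given by row $i$ of $(B,A)$;
- $X_{k,0}$ regresses on $\big((X_{j,0})_{j\prec'k},X_1\big)$, with coefficients given by row $k$ of $(B',A')$.

All these residuals are nondegenerate.

Since $A\neq0$, there are pairs $(i,k)$ with $A_{ik}+A'_{ki}>0$. Choose one that is maximal for the product of the orders $\prec$ and $\prec'$. Then $A_{ij}=0$ for $j\succ'k$, and $A'_{kj}=0$ for $j\succ i$. Put
$$W=\big((X_{j,1})_{j\prec i},\,(X_{j,0})_{j\prec'k}\big).$$
Then $X_{i,1}$ regresses on $(X_{k,0},W)$, and $X_{k,0}$ regresses on $(X_{i,1},W)$. Corollary 3.2 gives $A_{ik}=A'_{ki}=0$, a contradiction. ∎

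## Appendix C. Proof of Theorem 5.1

Put $\delta_T=\sqrt{\log T/T}$. All limits and bounds below hold almost surely, with constants that may depend on the model.

*Step 1: the centering error.* Let $M_i=T^{-1}\sum_{t=1}^TX_{i,t}$, so that $\widehat X_{i,t}=X_{i,t}\circ M_i^{-1}$. Let $\xi_{i,t}=X_{i,t}-G_{i,t}$. Averaging (4.1) over $t$ gives
$$(I-A-B)\big(M(p)-p\mathbf 1\big)=\frac1T\sum_{t=1}^T\xi_t(p)+\frac1TA\big(X_0(p)-X_T(p)\big).$$
For fixed $i$ and $p$, the variables $\xi_{i,t}(p)$ are martingale differences in $t$, bounded by $1$. By the Azuma–Hoeffding inequality, their average exceeds $3\delta_T$ in absolute value with probability at most $2T^{-9/2}$.

Take a union bound over $p\in\{0,1/T,\dots,1\}$, apply the Borel–Cantelli lemma, and use the monotonicity of $M_i$ between grid points. This gives
$$d_T:=\max_i\|M_i-id\|_\infty=O(\delta_T).$$

Extend $X_{i,t}$ by $0$ to the left of $[0,1]$ and by $1$ to the right. Since $\|M_i^{-1}-id\|_\infty\le d_T$, we have, for all $i$ and $t$,
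$$\int_0^1|\widehat X_{i,t}-X_{i,t}|\le\int_0^1\big[X_{i,t}(p+d_T)-X_{i,t}(p-d_T)\big]\,dp\le2d_T.\tag{C.1}$$

*Step 2: the coefficients.* Fix an ancestral set $S$ and $i\in S$, and drop the superscripts. Up to a constant, the criterion in (5.2) is $c^\top\widehat\Sigma c-2\widehat\gamma^\top c$, where
$$\widehat\Sigma_{jl}=\frac1T\sum_{t=1}^T\langle\widehat R_{j,t}-id,\widehat R_{l,t}-id\rangle,\qquad\widehat\gamma_j=\frac1T\sum_{t=1}^T\langle\widehat X_{i,t}-id,\widehat R_{j,t}-id\rangle.$$
By (C.1), removing the hats inside the sums changes these quantities by $O(\delta_T)$. By the ergodic theorem, they converge to their population versions. The limit of $\widehat\Sigma$ is positive definite by Proposition 4.2. Hence $\widehat c$ converges to $c^*=c^{i,S}$.

If $i$ is a sink of $S$, then
$$(\widehat\gamma-\widehat\Sigma c^*)_j=\frac1T\sum_{t=1}^T\langle\xi_{i,t},R_{j,t}-id\rangle+O(\delta_T).$$
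The summands are bounded martingale differences, because $\epsilon_{i,t}$ is independent of $R_t$ and of the past jointly. So this quantity is $O(\delta_T)$, by the same argument as in Step 1. The optimality of $\widehat c$ over the convex set $\Delta$ gives
$$(\widehat c-c^*)^\top\widehat\Sigma\,(\widehat c-c^*)\le(\widehat c-c^*)^\top(\widehat\gamma-\widehat\Sigma c^*).$$
Therefore $\widehat c-c^*=O(\delta_T)$.

*Step 3: the scores.* By the ergodic theorem, the empirical law of $(X_{t-1},X_t)_{1\le t\le T}$ converges weakly on $\mathcal H^{2N}$ to the law of $(X_0,X_1)$. The pair $(\widehat e_t,\widehat R_t)$ is a fixed continuous function of $(X_{t-1},X_t)$ and of $(\widehat c,M_1,\dots,M_N)$. The latter converges to $(c^*,id,\dots,id)$.

By the continuous mapping theorem, the empirical law of $(\widehat e_t,\widehat R_t)$ converges weakly to the law of
$$\big(X_{i,1}\circ G_{c^*}(R_1)^{-1},\ R_1\big).$$
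The functional (5.1) is continuous under weak convergence on bounded sets, so the score converges to the distance covariance of this law. By Proposition 4.2 and the theorem of Lyons, the limit is zero if $i$ is a sink of $S$, and strictly positive otherwise.

*Step 4: conclusion.* There are finitely many pairs $(i,S)$. Hence, for all large $T$ and every nonempty ancestral set $S$, each index of smallest score is a sink of $S$. By induction, the procedure visits only ancestral sets and selects only sinks. Step 2 and Part 1 of Proposition 4.2 then give the stated rate. The last assertion follows because $\delta_T=o(T^{-1/3})$ and $T^{-1/3}\to0$. ∎

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 192–236.

Chen, Y., Li, T., Bai, Y. and Lin, Z. (2026). Multi-transport distributional regression. arXiv:2601.03674.

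Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* 118, 869–882.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7, 269–281.

Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* 109, 957–974.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *J. Time Series Anal.* 45. arXiv:2303.09469.

Hoyer, P. O., Janzing, D., Mooij, J. M., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21.

Hyvärinen, A., Zhang, K., Shimizu, S. and Hoyer, P. O. (2010). Estimation of a structural vector autoregression model using non-Gaussianity. *J. Mach. Learn. Res.* 11, 1709–1731.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

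Jiang, Y. and Bigot, J. (2022). Wasserstein auto-regressive models for modeling multivariate distributional time series. arXiv:2207.05442.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41, 3284–3305.

Matsuda, Y. and Haddad, M. F. C. (2026). Density-valued VAR models with latent factors. arXiv:2604.25087.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Peters, J., Janzing, D. and Schölkopf, B. (2013). Causal inference on time series using restricted structural equation models. *Advances in Neural Information Processing Systems* 26.

Peters, J., Mooij, J. M., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *J. Mach. Learn. Res.* 15, 2009–2053.

Petersen, A. and Müller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. *Ann. Statist.* 44, 183–218.

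Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2003–2030.

Sims, C. A. (1980). Macroeconomics and reality. *Econometrica* 48, 1–48.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 831–836.

Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.

Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *J. Time Series Anal.* 43, 30–52.

Zhang, K. and Hyvärinen, A. (2009). On the identifiability of the post-nonlinear causal model. *Proc. 25th Conference on Uncertainty in Artificial Intelligence*.

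Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *J. R. Stat. Soc. B* 85, 1012–1033.
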